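# Newton-system complexity of convex quadratic optimization over an arbitrary convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Newton systems are needed for convex quadratic optimization over an arbitrary proper cone $\mathcal K$. The answer is governed by an invariant $\rho(\mathcal K)$, which equals the rank for symmetric cones. Up to a factor of two, it is the largest Banach-Mazur distance from a cross-section of $\mathcal K$ to a Euclidean ball. We consider deterministic methods that start from a centered feasible pair, may compute freely with $\mathcal K$, and access the remaining data only through Newton systems with arbitrary symmetric positive definite scalings. For every cone, such methods need $\Omega(\sqrt\rho)$ systems in the worst case to halve the duality gap. Conversely, a method that uses no barrier function reduces the gap by a factor $\varepsilon$ with $O(\rho\log\frac1\varepsilon)$ systems. Neither exponent of $\rho$ can be improved. In this model, a family of cones therefore has dimension-free complexity if and only if its cross-sections are uniformly close to ellipsoids. This can happen even when every self-concordant barrier has a parameter proportional to the dimension.

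**MSC:** 90C25; 90C51; 90C60

**Keywords:** interior-point methods; convex quadratic optimization; convex cone; Banach-Mazur distance; large-update methods; lower complexity bounds

## 1 Introduction

The iteration bounds of interior-point methods (IPMs) are often much smaller than the dimension would suggest. Building on the kernel functions of Peng *et al.* [1] and Bai *et al.* [2], Cai *et al.* [3] obtained the bounds $O(\sqrt r\log r\log\frac r\varepsilon)$ and $O(\sqrt r\log\frac r\varepsilon)$ for large- and small-update IPMs for convex quadratic optimization over a symmetric cone of rank $r$. The dimension does not appear, and they asked how far the theory extends to general nonlinear problems.

For other cones, the customary substitute for $r$ is the parameter $\nu$ of a self-concordant barrier [4]. One can always take $\nu$ at most the dimension [5], and the best $\nu$ equals the rank for homogeneous cones [6]. Primal-dual methods for nonsymmetric cones are built on such barriers; see, *e.g.*, [7, 8]. This theory provides upper bounds only. The lower bounds in [9–11] concern linear optimization and restrict either the search directions or the trajectory. So it is natural to ask which property of a cone makes few Newton systems sufficient, and whether the same property is necessary.

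Let $\mathcal V$ be a Euclidean space of dimension $n\ge2$. Let $\mathcal K\subset\mathcal V$ be a proper cone (closed, convex, pointed, with nonempty interior) with dual cone $\mathcal K^*$. We consider

$$\min\Big\{\tfrac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\}\tag{P}$$

and its dual

$$\max\Big\{-\tfrac12\langle x,\mathcal Qx\rangle+b^Ty:\ \mathcal A^Ty+s=\mathcal Qx+c,\ s\in\mathcal K^*\Big\},\tag{D}$$

where $\mathcal A$ is linear and $\mathcal Q$ is self-adjoint and positive semidefinite. Let $\mathcal F$ be the affine space of pairs $(x,s)$ that satisfy both equations for some $y$. A pair in $\mathcal F\cap(\mathcal K\times\mathcal K^*)$ is called feasible, and its duality gap is $\langle x,s\rangle$. Since $\mathcal Q$ is positive semidefinite, the gap is convex on $\mathcal F$, and

$$\langle x,s'\rangle+\langle x',s\rangle\le\langle x,s\rangle+\langle x',s'\rangle,\qquad (x,s),(x',s')\in\mathcal F.\tag{1}$$

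By a *Newton system* we mean

$$\mathcal A\Delta x=0,\qquad \mathcal A^T\Delta y+\Delta s-\mathcal Q\Delta x=0,\qquad H\Delta x+\Delta s=h,\tag{2}$$

where $H\succ0$ is any self-adjoint positive definite operator and $h\in\mathcal V$ is arbitrary. It determines $(\Delta x,\Delta s)$ uniquely. The directions in [3] are the case $H=P(w)^{-1}$, with $w$ the Nesterov-Todd scaling point and $h$ given by a kernel function.

Write $\|z\|_H=\langle z,Hz\rangle^{1/2}$. For $\mu>0$, let $\mathcal N(\mu)$ be the set of pairs $(x,s)$ for which some $H\succ0$ satisfies

$$\sqrt\mu\,\|z\|_H\le\langle z,s\rangle\quad(z\in\mathcal K),\qquad \sqrt\mu\,\|t\|_{H^{-1}}\le\langle x,t\rangle\quad(t\in\mathcal K^*).\tag{3}$$

Equivalently, $\mathcal K$ contains the $H$-ball of radius $\sqrt\mu$ about $x$, and $\mathcal K^*$ contains the $H^{-1}$-ball of the same radius about $s$. We define the *ellipsoidal rank* of $\mathcal K$ by

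$$\rho=\rho(\mathcal K):=\sup_{s\in\operatorname{int}\mathcal K^*}\ \min\{\langle x,s\rangle:(x,s)\in\mathcal N(1)\}.\tag{4}$$

A pair is *centered* if it lies in $\mathcal N(\mu)$ for $\mu=\langle x,s\rangle/(2\rho)>0$. On a symmetric cone this is a classical wide neighborhood of the central path (Lemma 3.3).

Our model of computation is as follows. A *method* is deterministic. It is given $\mathcal K$ and a centered feasible pair $(x^0,s^0)$, and it may do any computation with what it knows. It learns about the other data only by choosing $(H,h)$, adaptively, and receiving $(\Delta x,\Delta s)$ from (2). Let $T(\mathcal K)$ be the least number of systems with which some method, for all data and all centered starting pairs, returns a feasible pair with at most half the initial gap.

Our main result (Theorem 5.7) is that

$$10^{-4}\sqrt{\rho(\mathcal K)}\ \le\ T(\mathcal K)\ \le\ 830\,\rho(\mathcal K)$$

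for every proper cone. The lower bound already holds for $\mathcal Q=0$. The upper bound is achieved by the large-update method in Figure 1, which returns a centered pair and can therefore be iterated. Both exponents are best possible.

```
Barrier-free large-update IPM
Input: an accuracy parameter 0 < ε < 1;
       a centered feasible pair (x⁰, s⁰).
begin
  (x, s) := (x⁰, s⁰);
  while <x, s> > ε <x⁰, s⁰> do
  begin
    μ := <x, s>/(2ρ);
    choose H satisfying (3) and scale to H = I, μ = 1;
    compute h by ⌈412ρ⌉ accelerated gradient steps on (5);
    solve (2); (x, s) := (x, s) + 0.9 (Δx, Δs);
    undo the scaling.
  end
end
```

**Figure 1** Algorithm.

Several ideas have precedents. First-order steps between rescalings are used for symmetric cones in [12], and for recentering a long-step method for linear optimization in [13]. Our lower bound uses a resisting oracle, as Nemirovsky [14] did for matrix-vector products; see [15] for recent work in that model. The difficulty here is that the method may choose a new Euclidean structure at every query. Other borrowed ideas are credited where they occur.

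Section 2 lists the results that we quote. Section 3 studies $\mathcal N(\mu)$ and $\rho$, and Section 4 analyzes the algorithm. Section 5 proves the lower bound. Section 6 treats particular cones, and Section 7 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the trace and Frobenius norms. For weights $\alpha_i$ we write $\alpha(I)=\sum_{i\in I}\alpha_i$.

## 2 Preliminaries

For invertible $L$, the substitution $x\mapsto Lx$, $s\mapsto L^{-T}s$, $\mathcal K\mapsto L\mathcal K$ preserves the problem class, the gap, the family of systems (2), the sets $\mathcal N(\mu)$, and the numbers $\rho$ and $T$. Taking $L=H^{1/2}$ reduces any given $H$ to the identity.

**Theorem 2.1** (John [16])

(i) *Let $\omega^*$ minimize a $C^1$ function $\phi$ on an open set, subject to $g(\omega,\theta)\le0$ for all $\theta$ in a compact metric space. Assume that $g$ and $\nabla_\omega g$ are continuous. Then there are finitely many active constraints $\theta_i$ and multipliers $\lambda_0\ge0$, $\lambda_i>0$, not all zero, such that $\lambda_0\nabla\phi(\omega^*)+\sum_i\lambda_i\nabla_\omega g(\omega^*,\theta_i)=0$.*

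(ii) *Every $k$-dimensional convex body lies between two concentric homothetic ellipsoids with ratio at most $k$.*

**Theorem 2.2** (Nesterov [17]) *Let $\Psi$ be convex with an $L$-Lipschitz gradient and a minimizer $h^*$. Started at $0$, the accelerated gradient method finds, with $k$ gradient evaluations, a point $h$ such that $\Psi(h)-\Psi(h^*)\le2L\|h^*\|^2/k^2$.*

**Theorem 2.3** (Chapter 2 in [4]) *A $\nu$-self-concordant barrier $F$ satisfies $\langle\nabla F(z),z'-z\rangle\le\nu$ for $z$ in its domain and $z'$ in the closure. If $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, then $-\nabla F$ maps $\operatorname{int}\mathcal K$ onto $\operatorname{int}\mathcal K^*$. Moreover, $s=-\nabla F(x)$ and $H=\nabla^2F(x)$ satisfy $\langle x,s\rangle=\nu$ and* (3) *with $\mu=1$.*

## 3 Properties of the neighborhood and the ellipsoidal rank

**Lemma 3.1** *The set $\mathcal N(\mu)$ is closed and convex, decreases as $\mu$ increases, and satisfies $\mathcal N(\mu)+\mathcal K\times\mathcal K^*\subset\mathcal N(\mu)$. If $(x,s)\in\mathcal N(\mu)$ and $\lambda,\lambda'>0$, then $(\lambda x,\lambda's)\in\mathcal N(\lambda\lambda'\mu)$.*

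*Proof* The monotonicity statements are immediate, and the last statement follows on replacing $H$ by $(\lambda'/\lambda)H$. Both cones span $\mathcal V$, so (3) bounds $H$ and $H^{-1}$ along a convergent sequence of pairs. Hence $\mathcal N(\mu)$ is closed.

It remains to prove midpoint convexity. Let $(x_0,s_0,H_0)$ and $(x_1,s_1,H_1)$ satisfy (3). Choose coordinates in which $H_0=I$, and put $H=H_1^{1/2}$. For $z\in\mathcal K$,

$$\mu\|z\|_H^2\le\mu\|z\|\,\|z\|_{H_1}\le\langle z,s_0\rangle\langle z,s_1\rangle\le\Big\langle z,\frac{s_0+s_1}2\Big\rangle^2.$$

The same computation applies to $H^{-1}$ on $\mathcal K^*$. □

Every interior pair lies in $\mathcal N(\mu)$ for small $\mu$, so Lemma 3.1 shows that the minimum in (4) is attained. Also $\rho\ge1$, because $\langle x,s\rangle\le\|x\|_H\|s\|_{H^{-1}}\le\langle x,s\rangle^2$ on $\mathcal N(1)$.

For $s\in\operatorname{int}\mathcal K^*$, consider the cross-section $B_s=\{z\in\mathcal K:\langle z,s\rangle=1\}$. Its Banach-Mazur distance to the ball is the least $d$ such that $B_s$ contains an ellipsoid and lies in a translate of the $d$-fold dilate of that ellipsoid. Let $d(\mathcal K)$ be the supremum of these distances over $s$.

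**Lemma 3.2** *One has*

$$d(\mathcal K)\le\rho(\mathcal K)\le2d(\mathcal K),\qquad\rho(\mathcal K)\le n,\qquad \rho(\mathcal K_1\times\mathcal K_2)\le\rho(\mathcal K_1)+\rho(\mathcal K_2).$$

*Moreover, $\rho(\mathcal K)\le\nu$ if $\mathcal K$ has a $\nu$-logarithmically homogeneous self-concordant barrier.*

*Proof* Let $(x,s)\in\mathcal N(1)$ and $\gamma=\langle x,s\rangle$. Within its hyperplane, $\gamma B_s$ contains an $H$-ball of radius $1$ and lies in an $H$-ball of radius at most $\gamma$. Thus $d(\mathcal K)\le\rho$.

Conversely, suppose that $z_0+E\subset B_s\subset z_0+DE$, where $E$ is the unit ball of a Euclidean norm $|\cdot|$ on $s^\perp$. For $z=\tau z_0+y$ with $y\in s^\perp$, put

$$\|z\|_H^2=\frac{\tau^2+|y|^2/D}{1+D}.$$

For $z\in\mathcal K$ we have $|y|\le D\tau$, so $\|z\|_H\le\tau=\langle z,s\rangle$. If $\|z\|_H\le1$, then $|\tau|+|y|\le1+D$ by the Cauchy-Schwarz inequality, so $(1+D)z_0+z\in\mathcal K$. Hence the minimum in (4) is at most $1+D$.

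We may take $D=n-1$ by Theorem 2.1(ii). We may also take $D=2d(\mathcal K)-1$, since $z_0+E\subset z_1+dE$ implies $z_1-z_0\in(d-1)E$. For a product, use a block-diagonal $H$. The last claim follows from Theorem 2.3. □

**Lemma 3.3** *Let $\mathcal K$ be a symmetric cone of rank $r$, with the trace inner product. For an interior pair $(x,s)$, let $v=P(w)^{-1/2}x/\sqrt\mu=P(w)^{1/2}s/\sqrt\mu$ be the Nesterov-Todd scaled vector. Then $(x,s)\in\mathcal N(\mu)$ if and only if $\lambda_{\min}(v)\ge1$. Consequently, $\rho(\mathcal K)=r$.*

*Proof* After scaling, $\mu=1$ and $x=s=v=\sum_i\lambda_ic_i$ for a Jordan frame $c_1,\dots,c_r$. If all $\lambda_i\ge1$, then $\|z\|\le\operatorname{tr}(z)\le\langle z,v\rangle$ on $\mathcal K$, so $H=I$ satisfies (3). Conversely, (3) gives $1\le\|c_i\|_H\|c_i\|_{H^{-1}}\le\lambda_i^2$. Thus $\langle x,s\rangle=\sum_i\lambda_i^2\ge r$ on $\mathcal N(1)$, with equality for $x=s^{-1}$. □

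The next theorem replaces the existence of the central path. Its proof is in the spirit of the Fitzpatrick-function argument of Simons and Zălinescu [18].

**Theorem 3.4** *If $\mathcal F$ meets $\mathcal N(\mu^0)$ and $0<\mu<\mu^0$, then some $(x,s)\in\mathcal F\cap\mathcal N(\mu)$ satisfies $\langle x,s\rangle\le\rho\mu$.*

*Proof* By Lemma 3.1, $\mathcal F$ meets the interior of $\mathcal N(\mu)$. By (1), the gap has compact sublevel sets on $\mathcal F\cap\mathcal N(\mu)$, so it has a minimizer $(x,s)$ there. The optimality conditions give $X,S\in\mathcal V$ with two properties:

- $(x,s)$ minimizes $\langle x',S\rangle+\langle X,s'\rangle$ over $(x',s')\in\mathcal N(\mu)$;
- $\langle s-S,u\rangle+\langle x-X,\mathcal Qu-\mathcal A^Ty\rangle=0$ for all $u\in\ker\mathcal A$ and all $y$.

The second property gives $x-X\in\ker\mathcal A$. Taking $u=x-X$ then gives $\langle x-X,s-S\rangle\le0$.

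The first property and Lemma 3.1 imply $S\in\mathcal K^*$. Let $s'\in S+\operatorname{int}\mathcal K^*$. By (4) and Lemma 3.1, there is $x'$ with $(x',s')\in\mathcal N(\mu)$ and $\langle x',S\rangle\le\langle x',s'\rangle\le\rho\mu$. Letting $s'\to S$, we obtain

$$\langle x,S\rangle+\langle X,s\rangle\le\rho\mu+\langle X,S\rangle.$$

Adding $\langle x-X,s-S\rangle\le0$ proves the theorem. □

In particular, every strictly feasible problem has centered feasible pairs.

## 4 Analysis of the algorithm

Consider one outer iteration, scaled so that $H=I$ and $\mu=1$. The current pair $\zeta=(x,s)$ has gap $2\rho$, and the unit balls about $x$ and $s$ lie in $\mathcal K$ and $\mathcal K^*$.

The solution of (2) is $(\Delta x,\Delta s)=(Jh,h-Jh)$. Here $J=(I+\Pi\mathcal Q\Pi)^{-1}\Pi$, where $\Pi$ is the orthogonal projector onto $\ker\mathcal A$. Thus $J$ is self-adjoint and $0\preceq J\preceq I$. The map

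$$\zeta(h)=(x+Jh,\ s+h-Jh)$$

is nonexpansive and parametrizes $\mathcal F$. Let $g(h)$ be the gap of $\zeta(h)$, and define

$$\Psi(h):=g(h)+110\rho\,\operatorname{dist}\big(\zeta(h),\mathcal N(\tfrac23)\big)^2.\tag{5}$$

The Hessian of $g$ is $2J(I-J)$. Hence $\Psi$ is convex, and its gradient is $221\rho$-Lipschitz. One gradient costs two Newton systems: one to compute $\zeta(h)$ and one to apply the chain rule.

**Lemma 4.1** *If $\Psi(h)\le\frac56\rho$, then $\zeta(0.9h)$ is feasible and centered, and its gap is at most $\rho$. Moreover, $\|h\|\le8\rho$.*

*Proof* Write $\zeta(h)=\zeta'+e$, where $\zeta'$ is the nearest point of $\mathcal N(\frac23)$, and put $\delta=\|e\|$. Since $\delta\zeta+e\in\mathcal K\times\mathcal K^*$, the pair $(\zeta(h)+\delta\zeta)/(1+\delta)$ is feasible. Its gap is nonnegative, so convexity gives $g(h)\ge-2\rho\delta$. Therefore $110\delta^2-2\delta\le\frac56$, which implies $\delta<0.1$. Consequently,

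$$(x_+,s_+):=\zeta(0.9h)=0.9\zeta'+0.1(\zeta+9e)\in\mathcal N(0.81\cdot\tfrac23)\subset\mathcal N(\tfrac12).$$

Its gap is at most $0.9\cdot\frac56\rho+0.1\cdot2\rho<\rho$, so it is centered.

Finally, (3) and (1) give

$$\|x_+\|+\|s_+\|\le\langle x_+,s\rangle+\langle x,s_+\rangle\le3\rho,\qquad\|x\|+\|s\|\le4\rho.$$

Since $0.9h=x_++s_+-x-s$, we have $\|h\|\le8\rho$. □

**Theorem 4.2** *From a centered feasible pair, the algorithm in Figure 1 stops after at most $\lceil\log_2\frac1\varepsilon\rceil$ outer iterations. Each of them solves at most $830\rho$ Newton systems, all with the same coefficient matrix.*

*Proof* Theorem 3.4 gives $\inf\Psi\le\frac23\rho$. By Lemma 4.1, the infimum is attained at some $h^*$ with $\|h^*\|\le8\rho$. For $k=\lceil412\rho\rceil$, Theorem 2.2 gives

$$\Psi(h)\le\tfrac23\rho+\frac{2\cdot221\cdot64\,\rho^3}{k^2}\le\tfrac56\rho.$$

By Lemma 4.1, the new pair is centered and has at most half the previous gap. The number of systems is $2k+1\le830\rho$. □

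## 5 Complexity of arbitrary methods

We first construct a general adversary, and then show that every cone supplies the data it needs.

### 5.1 An adversary for Newton systems

Put $\chi(x,s)=\|x\|\|s\|-|\langle x,s\rangle|$. By the Cauchy-Schwarz inequality, $\chi$ does not increase when the same orthogonal projection is applied to both arguments. Also,

$$\|x\|\operatorname{dist}(s,\mathbf Rx)^2\le2\|s\|\,\chi(x,s).\tag{6}$$

**Lemma 5.1** *Let $\Pi$ be an orthogonal projector such that $\Pi h=0$ and $\chi(\Pi x,\Pi s)>2|\langle x,s\rangle|$. Then $h=u+w$ for some $u,w\in\operatorname{span}\{h,x,s\}$ with $u\perp w$, $u\perp s$ and $w\perp x$.*

*Proof* The case $h=0$ is trivial, so assume $\|h\|=1$. Write $x=\xi h+x_1$ and $s=\sigma h+s_1$ with $x_1,s_1\perp h$. Then $\chi(x_1,s_1)>2|\langle x,s\rangle|$. In particular, $h,x,s$ are linearly independent.

The shortest solution of $\langle y,x\rangle=\xi$, $\langle y,s\rangle=-\sigma$ has squared norm

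$$\frac{\xi^2\|s\|^2+\sigma^2\|x\|^2+2\xi\sigma\langle x,s\rangle}{\|x\|^2\|s\|^2-\langle x,s\rangle^2}.$$

The denominator minus the numerator equals

$$\|x_1\|^2\|s_1\|^2-\big(2\langle x,s\rangle-\langle x_1,s_1\rangle\big)^2>0.$$

So the three-dimensional span contains a solution with $\|y\|=1$. Take $u=(h+y)/2$ and $w=(h-y)/2$. □

Let $(z_i)$ and $(t_j)$ be finite families of unit vectors with positive probability weights $(\alpha_i)$ and $(\beta_j)$. We call them a *matched pair of size $\gamma$* if

$$C:=\sum_i\alpha_iz_iz_i^T=\sum_j\beta_jt_jt_j^T\qquad\text{and}\qquad\operatorname{tr}(C^2)\le\frac1\gamma.$$

No scaling can make both families short, even after some dimensions and some indices are discarded.

**Lemma 5.2** *Consider a matched pair of size $\gamma$, and index sets with $\alpha(I),\beta(J)\ge\frac{35}{36}$. For every $H\succ0$ and every orthogonal projector $\Pi$ with $\dim\ker\Pi\le\gamma/36$,*

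$$\max_{i\in I}\|\Pi H^{1/2}z_i\|\cdot\max_{j\in J}\|\Pi H^{-1/2}t_j\|\ge\tfrac12.$$

*Proof* Let $Z$ and $Y$ have columns $\sqrt{\alpha_i}z_i$ and $\sqrt{\beta_j}t_j$. Since $ZZ^T=YY^T=C$, the nonzero singular values of $Z^TY$ are the nonzero eigenvalues of $C$. Thus $\|Z^TY\|_*=1$ and $\|Z^TY\|_F\le\gamma^{-1/2}$.

Obtain $Z_I$ and $Y_J$ by setting the columns outside $I$ and $J$ to zero. The inequality $\|A^TB\|_*\le\|A\|_F\|B\|_F$ shows that $M=Z_I^TY_J$ satisfies $\|M\|_*\ge1-\frac16-\frac16$. Also $\|M\|_F\le\gamma^{-1/2}$.

The matrix $M'=(\Pi H^{1/2}Z_I)^T(\Pi H^{-1/2}Y_J)$ differs from $M$ by a matrix of rank at most $k=\dim\ker\Pi$. By interlacing of singular values,

$$\|M'\|_*\ge\|M\|_*-\sqrt k\,\|M\|_F\ge\tfrac12.$$

On the other hand, $\|M'\|_*$ is at most the stated product. □

Let $N\ge1$. We say that compact sets $\mathcal X_0,\dots,\mathcal X_N$ *admit steps of length $a$* along $(z_i,\alpha_i)$ if the following holds. For every $k<N$, every $x\in\mathcal X_k$, and every subspace $\mathcal Y$ with $\dim\mathcal Y\le N+1$, there are a set $I$ with $\alpha(I)\ge\frac{35}{36}$, a subspace $\mathcal R$ with $\dim\mathcal R\le N+2$, and vectors $\xi_i$ such that

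$$\xi_i\in az_i+\mathcal R,\qquad\xi_i\perp\mathcal Y,\qquad x+\xi_i\in\mathcal X_{k+1}\qquad(i\in I).$$

**Theorem 5.3** *Let $(x^0,s^0)$ be centered, and consider a matched pair of size $\gamma\ge36(4N+7)$. Suppose that:*

(i) *the sets $\mathcal X_k\subset\mathcal K$ admit steps of length $a$ along $(z_i,\alpha_i)$, and the sets $\mathcal S_k\subset\mathcal K^*$ admit steps of length $a'$ along $(t_j,\beta_j)$;*

(ii) *$\langle x,s^0\rangle$ and $\langle x^0,s\rangle$ are at most $\frac15\langle x^0,s^0\rangle$ for all $x\in\mathcal X_N$ and $s\in\mathcal S_N$;*

(iii) *$aa'>8|\langle x-x^0,s-s^0\rangle|$ for some $x\in\mathcal X_0$ and $s\in\mathcal S_0$.*

*Then no method halves the gap of $(x^0,s^0)$ with $N$ Newton systems on all problems with $\mathcal Q=0$.*

*Proof* We may assume that the method makes exactly $N$ queries. After $k$ queries, the adversary holds orthogonal subspaces $U,W$ of dimension at most $k$. They contain all previous answers $\Delta x$ and $\Delta s$, respectively. It also holds $x\in\mathcal X_k$ and $s\in\mathcal S_k$ such that

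$$\bar x:=x-x^0\perp W,\qquad\bar s:=s-s^0\perp U,\qquad8|\langle\bar x,\bar s\rangle|<aa'.\tag{7}$$

Initially $U=W=\{0\}$, and (iii) supplies $x$ and $s$.

Suppose that the next query is $(H,h)$. Apply $H^{1/2}$ to all primal objects, and $H^{-1/2}$ to all dual objects and to $h$. Primal-dual inner products are unchanged, and the last equation of (2) becomes $\Delta x+\Delta s=h$. Let $\Pi_0$ be the orthogonal projector with kernel $U+W+\operatorname{span}\{h,\bar x,\bar s\}$. Define the nonempty compact sets

$$\Xi=(\mathcal X_{k+1}-x)\cap(W+\mathbf R\bar s)^\perp,\qquad\Sigma=(\mathcal S_{k+1}-s)\cap(U+\mathbf R\bar x)^\perp.$$

Let $\xi^*\in\Xi$ and $\sigma^*\in\Sigma$ maximize $\|\Pi_0\cdot\|$, with values $A$ and $B$.

By (i), there are vectors $\xi_i\in\Xi$ orthogonal to $\sigma^*$ and vectors $\sigma_j\in\Sigma$ orthogonal to $\xi^*$, with associated subspaces $\mathcal R$ and $\mathcal R'$. Let $\Pi$ be the orthogonal projector with kernel

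$$\ker\Pi_0+\mathcal R+\mathcal R'+\operatorname{span}\{\xi^*,\sigma^*\}.$$

This kernel has dimension at most $4N+7$. Lemma 5.2 gives $i,j$ with $\|\Pi\xi_i\|\|\Pi\sigma_j\|\ge aa'/2$. In particular, $A,B>0$. By (6) and the choice of $\xi^*$ and $\sigma^*$,

$$\chi(\Pi_0\xi^*,\Pi_0\sigma_j)\ge\frac A{2B}\|\Pi\sigma_j\|^2,\qquad\chi(\Pi_0\xi_i,\Pi_0\sigma^*)\ge\frac B{2A}\|\Pi\xi_i\|^2.$$

Multiplying these inequalities, we see that one of the pairs $(\xi^*,\sigma_j)$ and $(\xi_i,\sigma^*)$, say $(\xi,\sigma)$, satisfies

$$\chi(\Pi_0\xi,\Pi_0\sigma)\ge\frac{aa'}4>2|\langle\bar x,\bar s\rangle|.$$

Replace $(x,s)$ by $(x+\xi,s+\sigma)$. This preserves (7), because $\langle\xi,\bar s\rangle=\langle\bar x,\sigma\rangle=\langle\xi,\sigma\rangle=0$. The new vectors satisfy $\Pi_0\bar x=\Pi_0\xi$ and $\Pi_0\bar s=\Pi_0\sigma$.

Let primes denote projections onto $(U+W)^\perp$, and write $h=h_U+h_W+h'$ with $h_U\in U$, $h_W\in W$. By (7), $\langle\bar x',\bar s'\rangle=\langle\bar x,\bar s\rangle$. Lemma 5.1, applied to $h',\bar x',\bar s'$ and $\Pi_0$, gives $h'=u+w$ with

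$$u,w\in(U+W)^\perp,\qquad u\perp w,\qquad u\perp\bar s,\qquad w\perp\bar x.$$

The adversary answers $\Delta x=h_U+u$ and $\Delta s=h_W+w$, adds $u$ to $U$ and $w$ to $W$, and undoes the scaling. All the stated properties are maintained.

After $N$ queries, the answers are correct for every problem with

$$\mathcal Q=0,\qquad U\subset\ker\mathcal A\subset W^\perp,\qquad b=\mathcal Ax^0,\qquad c=s^0.$$

The output $(\hat x,\hat s)$ must be feasible both when $\ker\mathcal A=U$ and when $\ker\mathcal A=W^\perp$. Hence $\hat x-x^0\in U$ and $\hat s-s^0\in W$. By (7) and (ii),

$$\langle\hat x,s^0\rangle=\langle\hat x,s\rangle-\langle x^0,s\rangle+\langle x^0,s^0\rangle\ge\tfrac45\langle x^0,s^0\rangle,$$

and the same bound holds for $\langle x^0,\hat s\rangle$. Since $U\perp W$,

$$\langle\hat x,\hat s\rangle=\langle\hat x,s^0\rangle+\langle x^0,\hat s\rangle-\langle x^0,s^0\rangle\ge\tfrac35\langle x^0,s^0\rangle.\qquad\square$$

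**Remark 5.4** Revealing $m=\operatorname{rank}\mathcal A$ does not help if $N<m<n-N$. The subspaces of dimension $n-m$ between $U$ and $W^\perp$ still have intersection $U$ and sum $W^\perp$.

### 5.2 The lower bound for every cone

The contact points of an optimal pair of ellipsoids form a matched pair.

**Lemma 5.5** *Let $x^0$ attain the minimum $\gamma$ in* (4) *for a given $s^0$. Choose coordinates in which* (3) *holds with $H=I$ and $\mu=1$. Then there is a matched pair of size $\gamma$ with*

$$z_i\in\mathcal K,\qquad t_j\in\mathcal K^*,\qquad\langle z_i,s^0\rangle=\langle x^0,t_j\rangle=1,\qquad s^0=\gamma\sum_j\beta_jt_j.$$

*Proof* Apply Theorem 2.1(i) to the minimization of $\langle x,s^0\rangle$ over $(x,H)$, with the constraints (3) indexed by unit vectors. We obtain active unit vectors $z_i,t_j$ and multipliers such that

$$\lambda_0s^0=\sum_j\beta_jt_j,\qquad\sum_i\alpha_iz_iz_i^T=\sum_j\beta_jt_jt_j^T.$$

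Pair the first equation with $x^0$ and take traces in the second. This gives $\sum_i\alpha_i=\sum_j\beta_j=\lambda_0\gamma$. Thus $\lambda_0>0$, and we may normalize so that $\lambda_0\gamma=1$. Since $0\le\langle z_i,t_j\rangle\le1$,

$$\operatorname{tr}(C^2)=\sum_{i,j}\alpha_i\beta_j\langle z_i,t_j\rangle^2\le\sum_{i,j}\alpha_i\beta_j\langle z_i,t_j\rangle=\frac1\gamma.\qquad\square$$

A step along $z_i$ stays in the cone but violates the linear constraints. The next lemma spreads the necessary correction thinly over the other contact points. It is a variant of the leverage-score reweighting of Cohen *et al.* [19].

**Lemma 5.6** *Let $y_l\in\mathbf R^k$ and $\alpha_l>0$ for $l$ in a finite set $I_0$, and let $\Lambda>0$. There are a set $I_1\subset I_0$ with $\alpha(I_0\setminus I_1)\le k/\Lambda$, and a matrix $(\pi_{il})_{i\in I_1,\,l\in I_0}$ of rank at most $k$, such that*

$$y_i=\sum_l\alpha_l\pi_{il}y_l,\qquad|\pi_{il}|\le\Lambda,\qquad\sum_l\alpha_l\pi_{il}^2\le\Lambda\qquad(i\in I_1),$$

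*and the matrix $(\sqrt{\alpha_i}\,\pi_{il}\sqrt{\alpha_l})$ has operator norm at most $1$.*

*Proof* For $\epsilon>0$, put $G=\epsilon I+\sum_l\alpha_l\omega_ly_ly_l^T$. Choose $\omega\in(0,1]^{I_0}$ to minimize

$$\log\det G-\Lambda\sum_l\alpha_l\log\omega_l.$$

A minimizer exists because $\log\det G\ge k\log\epsilon$. With $\tau_l=y_l^TG^{-1}y_l$, optimality gives $\omega_l\tau_l\le\Lambda$, with equality when $\omega_l<1$. Since $\sum_l\alpha_l\omega_l\tau_l\le k$, the set $I_1=\{l:\omega_l=1\}$ satisfies $\alpha(I_0\setminus I_1)\le k/\Lambda$.

Put $\pi_{il}=\omega_ly_i^TG^{-1}y_l$. For $i\in I_1$,

$$|\pi_{il}|\le\omega_l\sqrt{\tau_i\tau_l}\le\Lambda,\qquad\sum_l\alpha_l\pi_{il}^2\le\tau_i\le\Lambda.$$

The matrix $(\sqrt{\alpha_i\omega_i}\,y_i^TG^{-1}y_l\sqrt{\alpha_l\omega_l})$ is a contraction, which gives the operator norm bound. Finally,

$$y_i-\sum_l\alpha_l\pi_{il}y_l=\epsilon G^{-1}y_i,$$

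and this vector has norm at most $\sqrt{\epsilon\Lambda}$. Let $\epsilon\to0$ along a sequence on which $I_1$ is constant and $(\pi_{il})$ converges. □

**Theorem 5.7** *For every proper cone $\mathcal K$,*

$$10^{-4}\sqrt{\rho(\mathcal K)}\le T(\mathcal K)\le830\,\rho(\mathcal K).$$

*The lower bound holds even when only problems with $\mathcal Q=0$ are allowed.*

*Proof* The upper bound is Theorem 4.2. For the lower bound, take $(x^0,s^0)$, $\gamma$ and the matched pair from Lemma 5.5. The pair $(x^0,s^0)$ is centered, since $\gamma\le\rho$.

Put $N=\lfloor10^{-4}\sqrt\gamma\rfloor$. We show that $N$ systems do not suffice; the theorem then follows by letting $\gamma\to\rho$. With no query, the only output that is always feasible is $(x^0,s^0)$. So assume $N\ge1$. Then $\gamma\ge36(4N+7)$.

Put $\eta=1/(756N)$. Let $\mathcal X_k$ consist of all $x$ with $\langle x,s^0\rangle=\gamma/5$ for which there is a vector $g$ satisfying

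$$x-\frac\gamma5\sum_l\alpha_l(1-g_l)z_l\in\mathcal K,\qquad g_l\le1\ \text{ for all } l,\qquad\sum_l\alpha_lg_l^2\le3k\eta.\tag{8}$$

These are compact subsets of $\mathcal K$. Define $\mathcal S_k\subset\mathcal K^*$ in the same way from $x^0$, $t_j$ and $\beta_j$. Condition (ii) of Theorem 5.3 holds by construction.

We claim that the sets $\mathcal X_k$ admit steps of length $a=\gamma\eta/5$. Let $x\in\mathcal X_k$, let $g$ be as in (8), and let $\mathcal Y$ be given. Let $y_l$ be the projection of $z_l$ onto $\mathcal Y+\mathbf Rs^0$, a space of dimension at most $N+2$. Apply Lemma 5.6 with

$$I_0=\{l:g_l\le\tfrac12\},\qquad\Lambda=\frac1{2\eta},$$

and set $\pi_{il}=0$ for $l\notin I_0$. Put

$$I=\Big\{i\in I_1:\Big|\sum_l\alpha_l\pi_{il}g_l\Big|\le1\Big\}.$$

By Markov's inequality and Lemma 5.6, the complement of $I_0$ has weight at most $12N\eta$. The sets $I_0\setminus I_1$ and $I_1\setminus I$ have weights at most $2(N+2)\eta$ and $3N\eta$. The total is at most $21N\eta=\frac1{36}$.

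For $i\in I$, define

$$\xi_i=a\Big(z_i-\sum_l\alpha_l\pi_{il}z_l\Big),\qquad g_l^+=g_l+\eta\pi_{il}.$$

Then $\xi_i\perp\mathcal Y+\mathbf Rs^0$, and the vectors $\xi_i-az_i$ span a space of dimension at most $N+2$. Replacing $(x,g)$ by $(x+\xi_i,g^+)$ adds $az_i\in\mathcal K$ to the first expression in (8). Moreover, $g_l^+\le1$ and

$$\sum_l\alpha_l(g_l^+)^2\le3k\eta+2\eta+\eta^2\Lambda\le3(k+1)\eta.$$

Thus $x+\xi_i\in\mathcal X_{k+1}$, which proves the claim. The same proof applies to the sets $\mathcal S_k$.

Finally, take $x=\frac\gamma5\sum_i\alpha_iz_i\in\mathcal X_0$ and $s=\frac\gamma5\sum_j\beta_jt_j=\frac15s^0\in\mathcal S_0$. Then

$$8\langle x-x^0,s-s^0\rangle=8\cdot\tfrac{16}{25}\gamma<6\gamma<\Big(\frac\gamma{3780N}\Big)^2=a^2.$$

Theorem 5.3 completes the proof. □

Together with Lemma 3.2, this gives a geometric characterization.

**Corollary 5.8** *On any family of proper cones, $T(\mathcal K)$ is bounded if and only if $d(\mathcal K)$ is bounded. Likewise, $T(\mathcal K)$ is polylogarithmic in the dimension if and only if $d(\mathcal K)$ is.*

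## 6 Application to particular cones

### 6.1 Symmetric cones

**Corollary 6.1** *For a symmetric cone of rank $r\ge2$,*

$$10^{-4}\sqrt r\le T(\mathcal K)=O(\sqrt r\log r).$$

*Proof* The lower bound follows from Theorem 5.7 and Lemma 3.3. For bounded $r$, so does the upper bound.

For large $r$, use the kernel $\psi_3$ of [3] with $q=\frac12\log r$, threshold $r$ and update parameter $\frac12$. At a centered pair we have $\lambda_i(v)\ge1$ and $\sum_i\lambda_i(v)^2=2r$. Hence $\operatorname{tr}\psi_3(v)\le r/2$.

By [3, Section 5], each update of $\mu$ restores $\operatorname{tr}\psi_3(v)\le r$ within $O(\sqrt r\log r)$ Newton systems. Since $\psi_3''\ge1$, the gap is then at most $(1+\sqrt2)^2r\mu<6r\mu$. Three updates therefore halve the initial gap. □

So the exponent $\frac12$ in Theorem 5.7 cannot be increased. In our model, the cost of one update in [3] is optimal up to the factor $\log r$.

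### 6.2 Epigraph cones

Let $f:\mathbf R^\ell\to\mathbf R$ be convex and differentiable, with $f(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Put

$$\mathcal K_f=\operatorname{cl}\operatorname{cone}\{(1,\theta,y):\theta\ge f(y)\},\qquad D(y,y')=f(y)-f(y')-\langle\nabla f(y'),y-y'\rangle.$$

**Lemma 6.2** *Let $\kappa\ge1$. Suppose that for every $y_0$ and $\delta>0$ there is $G\succ0$ such that, for all $y$,*

$$\|y-y_0\|_G\le\kappa\big(\delta+D(y,y_0)\big),\qquad\delta\,\|\nabla f(y)-\nabla f(y_0)\|_{G^{-1}}\le\delta+D(y_0,y).$$

*Then $\rho(\mathcal K_f)\le4\kappa$.*

*Proof* An interior point of $\mathcal K_f^*$ is a positive multiple of $(f^*(\nabla f(y_0))+\delta,\,1,\,-\nabla f(y_0))$ for some $y_0$ and $\delta>0$, where $f^*$ is the convex conjugate. Translate $y_0$ to the origin and subtract the tangent plane of $f$. This is a linear change of coordinates, after which the point is $s=(\delta,1,0)$.

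In these coordinates, $\mathcal K_f$ is generated by $(0,1,0)$ and the vectors $(1,D(y,y_0),y-y_0)$. Its dual is generated by $(1,0,0)$ and the vectors $(D(y_0,y),1,\nabla f(y_0)-\nabla f(y))$. Put

$$\|(\tau,\theta,u)\|_H^2=\tfrac12\big(\delta^2\tau^2+\theta^2+\kappa^{-2}\|u\|_G^2\big),\qquad x=\sqrt{2+2\kappa^2}\,(\delta^{-1},1,0).$$

The hypotheses give (3) with $\mu=1$ on the generators, and hence on the cones. Finally, $\langle x,s\rangle\le4\kappa$. □

The next result shows that self-concordance is not necessary for a dimension-free bound. Its second part reflects the obstruction to dimension-free smoothing found by Nemirovskii and Semenov [20].

**Theorem 6.3** *If $f$ is $1$-strongly convex with an $L$-Lipschitz gradient, then $\rho(\mathcal K_f)\le4\sqrt L$. In particular, $\rho(\mathcal K_f)<6$ for*

$$f(y)=\tfrac12\sum_{i=1}^\ell\big(y_i^2+\max\{y_i,0\}^2\big).$$

*Every self-concordant barrier for this last cone has parameter $\nu>10^{-6}\ell$.*

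*Proof* We have $D(y,y_0)\ge\frac12\|y-y_0\|^2$ and $D(y_0,y)\ge\|\nabla f(y)-\nabla f(y_0)\|^2/(2L)$. So Lemma 6.2 applies with $G=(\delta L/2)I$ and $\kappa=\sqrt L$.

For the last claim, restrict the barrier to the epigraph, call it $F$, and put $\Phi(y)=\min_\theta\{F(\theta,y)+\theta\}$. Let $\theta(y)$ be the minimizer. The second and third derivatives of $\Phi$ along $u$ equal those of $F$ along $(\langle\nabla\theta(y),u\rangle,u)$. Hence $\Phi$ is self-concordant.

Theorem 2.3 and $\theta(y)\ge f(y)$ give

$$\langle\nabla\Phi(y),y'-y\rangle-f(y')+f(y)\le\nu\qquad\text{for all }y'.$$

Since $L=2$, maximizing over $y'$ yields $\|\nabla\Phi(y)-\nabla f(y)\|^2\le4\nu$.

Suppose that $\nu\le10^{-6}\ell$, and average over the grid $\{-0.1,0,0.1\}^\ell$. On some grid line parallel to an axis $i$, we get $|\partial_i\Phi-\partial_if|<0.005$ at all three points. The restriction $\phi$ of $\Phi$ to this line therefore has $\phi''\ge1.9$ somewhere in $(0,0.1)$ and $\phi''\le1.1$ somewhere in $(-0.1,0)$. Self-concordance makes $(\phi'')^{-1/2}$ a $1$-Lipschitz function, but $1.1^{-1/2}-1.9^{-1/2}>0.2$. This is a contradiction. □

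For example, add $k$ epigraph constraints of the first kind in Theorem 6.3 to a problem over a symmetric cone of rank $r$. By Lemma 3.2 and Theorem 4.2, $O((r+k\sqrt L)\log\frac1\varepsilon)$ Newton systems suffice from a centered start, in every dimension.

It remains to show that the exponent $1$ in Theorem 5.7 cannot be decreased.

**Theorem 6.4** *Let $2<p\le4$ and $f(y)=\frac1p\|y\|_p^p$, where $\ell$ is a sufficiently large power of two. Then*

$$\rho(\mathcal K_f)=O\big(\ell^{\frac12-\frac1p}\big),\qquad T(\mathcal K_f)=\Omega\big(\ell^{\frac{p-2}{3p-2}}\big).$$

*In particular, $T(\mathcal K_f)=\Omega(\rho^{2p/(3p-2)})$, and this exponent tends to $1$ as $p\downarrow2$.*

*Proof* Put $\kappa=\ell^{1/2-1/p}$ and $q=p/(p-1)$. By homogeneity, it suffices to check Lemma 6.2 for $\delta=1$. Let $u=y-y_0$ and

$$E=\sum_i\big(|y_{0i}|^{p-2}u_i^2+|u_i|^p\big).$$

Taylor's formula shows that $D(y,y_0)$ and $D(y_0,y)$ are both $\Omega(E)$. It also gives

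$$|\partial_if(y)-\partial_if(y_0)|=O\big(|y_{0i}|^{p-2}|u_i|+|u_i|^{p-1}\big).$$

For $G_0=\operatorname{diag}(1+|y_{0i}|^{p-2})$, it follows that

$$\|u\|_{G_0}^2\le E+\kappa^2E^{2/p},\qquad\|\nabla f(y)-\nabla f(y_0)\|_{G_0^{-1}}^2=O(E+E^{2/q}).$$

Lemma 6.2, with a constant multiple of $G_0$, gives $\rho=O(\kappa)$.

For the lower bound, let $s^0=(1,1,0)$. By convexity and the symmetry $y\mapsto-y$, the minimum in (4) is attained at some $(\tau,\theta,0)$ with $\tau,\theta\ge0$ and $\tau+\theta\le\rho$. Hence $(\rho s^0,s^0)\in\mathcal N(1)$. By Lemma 3.1, the pair $x^0=s^0$ is centered.

Embed $\mathbf R^\ell$ as the last block of coordinates. Let $(z_i)$ be the orthonormal Walsh-Hadamard basis and $(t_j)$ the standard basis, with uniform weights. This is a matched pair of size $\ell$, with $\|z_i\|_p=1/\kappa$ and $\|t_j\|_q=1$. For $1\le N\le\kappa$, put

$$\mathcal X_k=\{\tfrac15(1,1,y):\|y\|_p^2\le k/N\},\qquad\mathcal S_k=\{\tfrac15(1,1,y):\|y\|_q^q\le k/N\}.$$

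These sets lie in $\mathcal K_f$ and $\mathcal K_f^*$, respectively, and satisfy condition (ii) of Theorem 5.3.

Given $y$ and $\mathcal Y$, let $\mathcal R$ be spanned by the last blocks of the vectors in $\mathcal Y$ and by the gradient at $y$ of $\|\cdot\|_p^2$. In the dual case, use the gradient of $\|\cdot\|_q^q$ instead. Let $\Pi$ be the orthogonal projector onto $\mathcal R$. Then $\|\Pi z_i\|\le1/\kappa$ for all but $(N+2)\kappa^2$ indices, and the same holds for $\|\Pi t_j\|$. Since $\kappa\le\ell^{1/4}$, this number is at most $\ell/36$ for large $\ell$. For the remaining indices,

$$\|z_i-\Pi z_i\|_p\le2/\kappa,\qquad\|t_j-\Pi t_j\|_q\le2.$$

For $u\perp\mathcal R$, the standard smoothness inequalities for these norms (*cf.* [21]) read, in the two cases,

$$\|y+u\|_p^2\le\|y\|_p^2+(p-1)\|u\|_p^2,\qquad\|y+u\|_q^q\le\|y\|_q^q+2\|u\|_q^q.$$

The sets therefore admit steps of lengths

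$$a=\frac{\kappa}{5\sqrt{12N}},\qquad a'=\frac1{10(2N)^{1/q}}.$$

On $\mathcal X_0\times\mathcal S_0$ we have $\langle x-x^0,s-s^0\rangle=\frac{32}{25}$. So Theorem 5.3 applies whenever $N^{1/2+1/q}\le c_0\kappa$, for a small absolute constant $c_0$. This allows $N$ of order $\kappa^{2p/(3p-2)}=\ell^{(p-2)/(3p-2)}$. □

The exponent $\frac{p-2}{3p-2}$ also appears in the upper bound of Adil *et al.* [22] for $\ell_p$-regression. Table 1 collects the results.

**Table 1** Newton systems needed to halve the gap from a centered start

| Cone | Ellipsoidal rank $\rho$ | Lower bound | Upper bound |
|---|---|---|---|
| Any proper cone | at most $\min\{n,\nu\}$ | $\Omega(\sqrt\rho)$ | $O(\rho)$ |
| Symmetric, rank $r$ | $r$ | $\Omega(\sqrt r)$ | $O(\sqrt r\log r)$ [3] |
| $\mathcal K_f$, condition number $L$ | at most $4\sqrt L$ | $\Omega(1)$ | $O(\sqrt L)$ |
| $\mathcal K_f$ of Theorem 6.4 | $O(\ell^{1/2-1/p})$ | $\Omega(\ell^{(p-2)/(3p-2)})$ | $O(\ell^{1/2-1/p})$ |

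## 7 Conclusions and remarks

The rank of a symmetric cone has a counterpart for every proper cone, namely the distance of its cross-sections from ellipsoids. This quantity determines, within a quadratic factor, how many Newton systems a deterministic method needs to halve the duality gap from a centered start. It can be smaller than the best barrier parameter by a factor proportional to the dimension.

The results have three limitations. First, they count Newton systems only. Choosing $H$ and projecting onto $\mathcal N(\mu)$ involve only the cone, but we do not bound their cost, nor the cost of finding a centered starting pair. Second, the lower bound is proved for deterministic methods and for one halving of the gap. Third, the general upper bound is weaker than the classical one when a barrier with $\nu\ll\rho^2$ is available, as it is for symmetric cones.

It would be interesting to find an invariant that locates $T(\mathcal K)$ between $\sqrt\rho$ and $\rho$ for each individual cone. Another question is which cones without small barriers allow an efficient implementation of Figure 1.
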